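# A Single Census Determines the Dynamics of the Stochastic Growth-Interaction Process

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic growth-interaction process, individuals arrive at random locations, grow as interacting diffusions, and die. We prove that the distribution of locations and sizes at one time, in a bounded plot, determines the whole dynamics up to the unit of time. This includes the immigration rate, the growth function, the diffusion coefficient, the interaction function and a death rate depending on size and competition. No parametric form, stationarity, reversibility or weak interaction is assumed, and the age, initial state and surroundings of the plot are unknown. The main condition is that newborn individuals respond differently to neighbours of different sizes. Without competition the conclusion is false. The proof reads the dynamics from a kink in the distribution at the birth size. For independent plots, each visited once, we obtain a strongly consistent nonparametric estimator, with rate $n^{-1/2+\varepsilon}$ in finite-dimensional linear models. Under stationarity these models have a closed-form, asymptotically normal estimator.

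## 1 Introduction

The growth-interaction process of Renshaw and Särkkä [10] describes a population, typically a forest stand, whose members change size under the influence of their neighbours. Its dynamical parameters are normally estimated from repeated censuses of a plot, by comparing observed and predicted increments [3, 11]. Cronie [2] proposed driving the sizes by Brownian noise, which gives the *stochastic growth-interaction* (SGI) process. He developed likelihood inference for the case of non-interacting Cox–Ingersoll–Ross (CIR) marks.

Two details of [2] are our starting point. The first is that the one-time distribution of a stationary mark has singular Fisher information. The null direction is a change of time unit, which a single census cannot detect. One would expect much more to be lost in general, since a census records no increments, no ages and no dead individuals. The second is the likelihood factor belonging to individuals born, with a common size $m_0$, since the previous census. It is suggested in [2] that this factor carries little information.

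We show that once individuals compete, the unit of time is all that is lost, and that the rest can be recovered from the newborn individuals (Theorem 4.1). Thus, for this class of models, the process can be inferred from the pattern. In particular, slow growth can be distinguished from high mortality, and competition acting on growth from competition acting on survival.

The idea is as follows. Diffusion smooths the distribution of sizes, while immigration maintains a kink at $m_0$. The jumps of successive derivatives at the kink describe what happens just after a birth, and the fourth jump involves the rate at which the newborn's neighbourhood is changing. It therefore contains the generator of the whole process. These jumps also contain unknown derivatives of the census density and contributions from neighbours who have just died. The main work is a rigidity result which separates these terms, by applying the same argument to further newborn individuals.

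Previous identification results from a single time mostly concern equilibria. Weinreb et al. [15] describe the general obstacles. Miles et al. [6] treat independent particles which are born at a source, diffuse and die, and estimate two ratios of rates from stationary Poisson snapshots. Schlicke [12] studies linear reaction–diffusion systems through stationary second-order statistics. Schwank and Drton [13] recover drifts nonparametrically from equilibrium under structural assumptions, and Hao, Maggioni and Zhong [4] recover interaction kernels up to scale from collective steady states. Size has been used as a substitute for time in modelling a single stand [7], and separately measured ages as a clock [8]. We know of no earlier result identifying an interacting dynamics from one time when the history is unknown. Recovering coefficients from a high-frequency expansion is a familiar idea in inverse boundary problems [5].

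Section 2 defines the process, and Section 3 describes the distribution of a census. Section 4 contains the identification theorem and Section 5 the estimators. Limitations are discussed in Section 6, and the proofs are collected in the Appendix.

## 2 The SGI-process

### 2.1 Dynamics

The stand is a bounded Borel set $S\subset\mathbb R^d$. An individual is a pair $z=(x,m)\in S\times(0,\infty)$ of a location and a size. A configuration $\xi$ is a finite set of individuals, and $\xi\pm z$ denotes addition or removal of $z$. Put
$$
B(z,\xi)=f(m)+\sum_{z'\in\xi}h(m,m',|x-x'|),\qquad
D(z,\xi)=\mu(m)+\sum_{z'\in\xi}\kappa(m,m',|x-x'|).
$$
In the SGI-process $(\Phi_t)_{t\ge0}$, individuals of size $m_0>0$ arrive according to a Poisson process with rate $\alpha$ per unit volume. An individual $z_i=(x_i,M_i)$ dies at rate $D(z_i,\Phi_t-z_i)$. Until then its size satisfies
$$
dM_i=B(z_i,\Phi_t-z_i)\,dt+\sqrt{2a(M_i)}\,dw_i,
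$$
with independent Brownian motions $w_i$. Writing $\partial_z$ for the derivative in the size of $z$, the generator is
$$
\begin{aligned}
\mathcal LF(\xi)={}&\sum_{z\in\xi}\Big\{a(m)\partial_z^2F+B(z,\xi-z)\partial_zF+D(z,\xi-z)\big(F(\xi-z)-F(\xi)\big)\Big\}\\
&+\alpha\int_S\big(F(\xi+(x,m_0))-F(\xi)\big)\,dx .
\end{aligned}
$$
It is linear in $\theta=(\alpha,a,f,h,\mu,\kappa)$.

Fix $m_0$ and an upper bound $R$ for the interaction range. Let $\mathcal V$ be the vector space of all $\theta$ with the following properties.

- The functions are $C^\infty$ in the sizes on $[0,\infty)$. Each size derivative, including that of order zero, is right-continuous in the distance $r$ and bounded by a polynomial in the sizes, uniformly in $r$.
- The functions $h$ and $\kappa$ vanish for $r\ge R$.
- We have $\kappa(m,m_0,r)=\partial_2\kappa(m,m_0,r)=0$.

For $\kappa\geq0$, the last condition only says that a newborn individual does not add to the death rates of its neighbours. It may affect their growth.

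We call $\theta\in\mathcal V$ *admissible* if $\alpha>0$, $\mu>0$, $\kappa\ge0$, $a>0$ on $(0,\infty)$, and
$$
a(m)\le C(1+m^2),\qquad f(m)\le C(1+m),\qquad h\le C, \tag{2.1}
$$
$$
a(0)=0,\qquad f(0)\ge a'(0),\qquad h(0,\cdot,\cdot)=0. \tag{2.2}
$$
Let $\|\xi\|=1+|\xi|^2+\sum_{z\in\xi}m$. By (2.1), $\mathcal L\|\cdot\|^q\le C_q\|\cdot\|^q$ for each integer $q\geq 2$, so there is no explosion and finite moments are propagated. By (2.2), the drift of $\log M_i$ is bounded below while $\|\Phi_t\|$ is bounded, so no size reaches zero. The process is therefore well defined.

The model of [2] has $a(m)=\sigma^2m/2$, $f(m)=\lambda(1-m/K)$, constant $\mu$ and $h=\kappa=0$. For it, (2.2) is the usual condition $2\lambda\ge\sigma^2$.

The effect of a neighbour of size $m$ on a newborn individual is
$$
g(m,r)=h(m_0,m,r).
$$
Our main condition is the following.

**(S)** *The function $g$ is bounded, and $m\mapsto g(m,\cdot)$ is injective on $(0,\infty)$.*

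Injectivity holds if, at some distance, larger neighbours suppress a newborn individual strictly more. An example is $h=-c\,mm'(1+m')^{-1}\mathbf 1\{r<R\}$, with any $c>0$.

We write $g_y(z)=g(m,|x-y|)$, and primes on $g$ denote size derivatives. Under (S), the open set $O=\{m:g'(m,\cdot)\ne0\}$ is dense, and $g(m,\cdot)=0$ for at most one $m$.

### 2.2 The census

Let $W_r$ be the open ball of radius $r$ about the origin. The plot is a Borel set $W$ with $W_{5R}\subseteq W\subseteq S$, and $\xi_W$ is the part of $\xi$ located in $W$.

We assume that $\|\Phi_0\|$ has all moments and that the initial locations, given their number, have a joint density. The initial state is otherwise arbitrary and may be empty. A *census law* of $\theta$ is the distribution of $(\Phi_T)_W$ for some such initial state, some stand $S$ and some $T>0$. By the Markov property, this also covers an independent random age in a compact subinterval of $(0,\infty)$.

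A measurable function $G(z_1,\dots,z_n;\xi)$ is called *regular* if it is smooth in all sizes and its size derivatives of each order $k\ge0$ are bounded by a polynomial in $\|\xi\|,m_1,\dots,m_n$. This class is closed under products and under $\mathcal L$, and Dynkin's formula applies to it.

Let $\mathcal F$ consist of the regular functions of $\xi_W$ which vanish unless $|\xi_W|$ is below some bound and all sizes in $\xi_W$ lie in some compact subset of $(0,\infty)$. Let $\mathcal G$ consist of the measurable functions $G(y,\xi)$ which have these properties uniformly in a location $y$ and vanish for $y\notin W_{3R}$.

## 3 Distributional properties of a census

Throughout this section $\theta$ is admissible. Replacing $(\theta,T)$ by $(c\theta,T/c)$ does not change the census, so we choose the time unit such that
$$
a(m_0)=1. \tag{3.1}
$$

### 3.1 Regularity

For regular $G$, consider the measure
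$$
\mathbb E\sum_{z_1,\dots,z_n\in\Phi_t}^{\ne}G(z_1,\dots,z_n;\Phi_t-z_1-\dots-z_n)\,\delta_{(z_1,\dots,z_n)}. \tag{3.2}
$$
For $t=T$ and $G=\mathbf 1\{\xi_W=\emptyset\}$, its restriction to locations in $W$ is the Janossy measure of the census. We denote the density of the latter by $p(z_1,\dots,z_n)$.

**Proposition 3.1.** *For $t>0$ the measure (3.2) has a density. This density is smooth in $(t,m_1,\dots,m_n)$ where no size equals $m_0$. Where exactly one size equals $m_0$, it is continuous, and smooth up to that hyperplane from either side. These statements hold both for almost all locations and in the sense of $L^1(S^n)$-valued functions. For almost all locations, $p>0$ at all these sizes.*

### 3.2 The kink at the birth size

Take $n=1$ and write the distinguished individual as $(y,s)$. Let $u_t[G](s)$ be the density of (3.2), integrated over $y$. Define
$$
J_k[G]=\partial_s^ku_T[G](m_0+)-\partial_s^ku_T[G](m_0-).
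$$
For $G=G(y,\xi)$ not depending on $s$, put $\pi[G]=\int_S\mathbb E\,G(y,\Phi_T)\,dy$.

Let $a_j$, $B_j(y,\xi)$ and $D_j(y,\xi)$ be the $j$th derivatives at $s=m_0$ of $a(s)$, $B((y,s),\xi)$ and $D((y,s),\xi)$. Put
$$
V_jG=\sum_{z\in\xi}\partial_2^jh(m,m_0,|x-y|)\,\partial_zG,\qquad
H=B_0-2a_1=f(m_0)-2a_1+\sum_{z\in\xi}g_y(z).
$$
The commutator $[\mathcal L,H]G=\mathcal L(HG)-H\mathcal LG$ equals
$$
\begin{aligned}
\sum_{z\in\xi}\Big\{&2a(m)g_y'(z)\partial_zG+\big(a(m)g_y''(z)+B(z,\xi-z)g_y'(z)\big)G\\
&-D(z,\xi-z)g_y(z)G(y,\xi-z)\Big\}+\alpha\int_S g_y(x,m_0)\,G(y,\xi+(x,m_0))\,dx .
\end{aligned} \tag{3.3}
$$
Finally, define
$$
\begin{aligned}
A_1G&=G,\qquad A_2G=HG,\\
A_3G&=H(B_0-3a_1)G+(2B_1-3a_2+D_0-V_0)G,\\
A_4G&=A_3\big((B_0-4a_1)G\big)+H(3B_1-6a_2+D_0-V_0)G\\
&\quad+(3B_2-4a_3+2D_1-2V_1)G+[\mathcal L,H]G .
\end{aligned} \tag{3.4}
$$

**Proposition 3.2 (Jump formulae).** *For regular $G(y,\xi)$ and $k=1,\dots,4$,*
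$$
J_k[G]=-\alpha\,\pi[A_kG]. \tag{3.5}
$$

The coefficients of $A_k$ involve only individuals within distance $2R$ of $y$. For $G\in\mathcal G$, (3.5) is therefore a relation between $\theta$ and the census law alone.

### 3.3 Rigidity

A function of $\xi$ has *degree at most two* if it has the form $c^0+\sum_zc^1(z)+\sum_{\{z,z'\}}c^2(z,z')$. Lower degrees are defined in the same way. Consider operators
$$
QG=\sum_{z\in\xi}v(m,|x-y|)\,\partial_zG+c_y(\xi_W)\,G+\sum_{z\in\xi}g_y(z)\,e(z,\xi-z)\,G(y,\xi-z) \tag{3.6}
$$
with regular coefficients. Here $v(m,r)=0$ for $r\ge R$, the function $c_y$ has degree at most two, and $e$ is the function $D$ of some element of $\mathcal V$.

**Proposition 3.3 (Rigidity).** *Assume (S). If $\pi[QG]=0$ for all $G\in\mathcal G$, then $e=0$, and $v$ and the coefficients of $c_y$, $y\in W_{3R}$, vanish almost everywhere.*

A pairwise interaction Gibbs density with smooth potentials would satisfy many non-trivial identities of this type, by integration by parts. Part of the proof is thus to show that a census never has such a structure (Lemma A.2).

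## 4 Identifiability

**Theorem 4.1 (Identifiability).** *Let $\theta$ and $\tilde\theta$ be admissible, and let $\theta$ satisfy (S). If some census law of $\theta$ equals some census law of $\tilde\theta$, then $\tilde\theta=c\theta$ for a constant $c>0$.*

The two stands, ages and initial distributions may all differ. The constant $c$ cannot be removed, but it is fixed by one known rate, or by a known history as follows.

**Corollary 4.2.** *Consider CIR marks, constant mortality, and an unknown admissible $h$ satisfying (S). The census law determines $K$ and $(\alpha,\lambda,\mu,h)/\sigma^2$. If the stand is known to have been empty at time zero and $T$ is known, it determines $(\alpha,\lambda,K,\sigma,\mu,h)$.*

*Proof.* The first statement is Theorem 4.1. For the second, the expected number of individuals in $W$ under $c\theta$ is $\alpha|W|(1-e^{-c\mu T})/\mu$, which is strictly increasing in $c$. ∎

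Condition (S) cannot be omitted, even under stationarity. For the non-interacting model of [2], let $p_Y$ be the CIR transition density and put $\rho(m)=\alpha\int_0^\infty e^{-\mu t}p_Y(t,m\mid m_0)\,dt$.

**Proposition 4.3.** *Let $\varphi\in C_c^\infty((m_0,\infty))$ satisfy $\varphi'<\mu\rho$. In the non-interacting model, replace $f$ by $f+\varphi/\rho$ and $\mu$ by $\mu-\varphi'/\rho$. For every such $\varphi$, the Poisson process with intensity $\rho(m)\,dx\,dm$ is stationary.*

## 5 Asymptotic inference

We observe independent censuses $\Xi_1,\dots,\Xi_n$ with a common census law, as in an inventory of sample plots. The true parameter $\theta_0$ is admissible and satisfies (S) and (3.1). The operators $A_k^\theta$ are defined by (3.4) for every $\theta$ in $\mathcal V_1=\{\theta\in\mathcal V:a(m_0)=1\}$.

We say that test functions converge if, for almost all locations, their size derivatives up to order two converge uniformly in the sizes, with common bounds and support restrictions. Fix sequences $(G_l)$ in $\mathcal G$ and $(F_l)$ in $\mathcal F$ which are dense in this sense. For example, one may take dyadic step functions of the locations with values in a countable $C^2$-dense family of compactly supported smooth functions of the sizes.

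### 5.1 Unknown history

Fix an integer $q\ge4$. For $k=1,\dots,4$, choose a bounded kernel $\varphi_k$ supported in $[-1,1]$ with
$$
\int_0^1s^j\varphi_k(s)\,ds=-\int_{-1}^0s^j\varphi_k(s)\,ds=k!\,\mathbf 1\{j=k\},\qquad 0\le j\le q.
$$
With $b=n^{-1/(2q+4)}$, put
$$
\hat J_k[G]=\frac1{nb^{k+1}}\sum_{i=1}^n\sum_{(y,s)\in\Xi_i}\varphi_k\Big(\frac{s-m_0}{b}\Big)G\big(y,\Xi_i-(y,s)\big),\qquad
\hat\pi[G]=\frac1n\sum_{i=1}^n\int G(y,\Xi_i)\,dy .
$$

Let $\Theta\subset\mathcal V_1$ contain $\theta_0$. Assume that the polynomial bounds in the definition of $\mathcal V$ are uniform over $\Theta$. Assume also that $\Theta$ is compact for convergence of $\alpha$ and uniform convergence of each size derivative on bounded sets. Such a set may be infinite-dimensional. For $L\le\infty$, let $\hat\theta_n$ be a measurable minimiser over $\Theta$ of
$$
M_n(\theta)=\sum_{l=1}^L2^{-l}\min\Big\{1,\ \max_{1\le k\le4}\big|\hat J_k[G_l]+\alpha\,\hat\pi[A_k^\theta G_l]\big|\Big\}.
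$$
This criterion requires neither transition densities nor simulation of the process.

**Theorem 5.1 (Consistency and rate).**

*(i) If $L=\infty$, then $\hat\theta_n\to\theta_0$ almost surely.*

*(ii) If $\Theta$ lies in a finite-dimensional affine space, then for every sufficiently large finite $L$,*
$$
|\hat\theta_n-\theta_0|=O_P\big(n^{-1/2+5/(2q+4)}\big).
$$

Since $q$ is arbitrary, an unknown history costs at most an arbitrarily small power of $n$ in (ii).

### 5.2 Stationarity

Suppose now that $\Phi_0$ has a stationary distribution and that the plots cover $W_{6R}$. We define $\mathcal F$ with $W=W_{5R}$, so that $\mathcal L_\theta F$ is observed for $F\in\mathcal F$. Consider a linear model
$$
\theta=\theta^{(0)}+\sum_{j=1}^N\beta_j\theta^{(j)},
$$
where $\theta^{(0)}\in\mathcal V_1$, and $\theta^{(1)},\dots,\theta^{(N)}\in\mathcal V$ are linearly independent with $a^{(j)}(m_0)=0$. Let $\beta^0$ be the true coefficient vector.

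Let $X$ be the $L\times N$ matrix with entries $\mathbb E\,\mathcal L_{\theta^{(j)}}F_l(\Xi_1)$, and let $X_0$ be the corresponding vector for $j=0$. Hats denote sample means. The equations $X_0+X\beta^0=0$ are Baddeley's time-invariance estimating equations [1]; see [9] for a related least-squares method for particle systems. What is new here is that they always have full rank.

**Theorem 5.2 (Asymptotic normality).** *For every sufficiently large $L$, the matrix $X$ has rank $N$. The estimator $\hat\beta_n=-(\hat X^T\hat X)^{-1}\hat X^T\hat X_0$ is then strongly consistent, and*
$$
\sqrt n(\hat\beta_n-\beta^0)\xrightarrow{d}\mathcal N\big(0,(X^TX)^{-1}X^T\Sigma X(X^TX)^{-1}\big),
$$
*where $\Sigma$ is the covariance matrix of $(\mathcal L_{\theta_0}F_l(\Xi_1))_{l\le L}$.*

## 6 Discussion

Interaction is what makes the likelihood of the SGI-process intractable. Theorem 4.1 and Proposition 4.3 show that it is also what allows the dynamics to be recovered from one census. The theorem remains true if the sizes are observed with independent additive Gaussian errors of known variance, since the Janossy measures can then be deconvolved. The estimators of Section 5 assume exact measurements.

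The argument needs a common birth size and records on both sides of it. It therefore does not cover random birth sizes, or data truncated at $m_0$ such as the pine data in [2]. The interaction must be smooth in the sizes, which excludes the unsmoothed area-interaction function. Competitive death enters through the rate $\kappa$, and absorption at size zero is not treated.

We have not determined nonparametric rates or studied finite samples. Fourth derivatives are hard to estimate, so we expect Theorem 5.2, which needs no smoothing, to be the more useful in practice.

## Appendix: Proofs

### A.1 Proof of Proposition 3.1

Allow $G$ to depend smoothly on $t$. After multiplying by a cut-off, we may assume that it vanishes unless $(t,m_1,\dots,m_n)$ lies in a compact set $C\subset(0,\infty)^{n+1}$. Put
$$
\eta(m)=\int_{m_0}^ma(s)^{-1/2}ds,\qquad \mathsf e=\exp\Big(i\tau t+i\sum_j\omega_j\eta(m_j)\Big).
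$$
Every location is an initial location or that of a Poisson arrival. Hence the complex measure $\int\mathbb E\sum^{\ne}\mathsf e\,G\,\delta_{(x_1,\dots,x_n)}\,dt$ is absolutely continuous. Its density $\hat u[G](\tau,\omega)$ is a bounded continuous function with values in $L^1(S^n)$.

Apply Dynkin's formula to $\sum^{\ne}\psi(x_1,\dots,x_n)\,\mathsf e\,G$, with $\psi$ bounded and measurable. Since $a\eta'^2=1$, the terms containing $\tau$ or two factors of $\omega$ add up to $(i\tau-|\omega|^2)\mathsf eG$. Apart from births which create one of the $z_j$, each remaining term is $\mathsf e$ or $\omega_j\mathsf e$ times a regular function. Thus
$$
\Lambda\,\hat u[G]=\hat u[G_0]+i\sum_{j=1}^n\omega_j\hat u[G_j]+\alpha\sum_{j=1}^n\hat u^{(j)}[G|_{m_j=m_0}],\qquad \Lambda=1+|\omega|^2-i\tau . \tag{A.1}
$$
Here $G_0,\dots,G_n$ are regular, supported in $C$, and independent of $(\tau,\omega)$. The transform $\hat u^{(j)}$ is formed with the other $n-1$ individuals, and $x_j$ enters it as a parameter.

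Suppose first that $C$ avoids all the hyperplanes $m_j=m_0$. Then the last sum vanishes, and $N$ iterations of (A.1) give $\|\hat u[G]\|_{L^1}=O(|\Lambda|^{-N/2})$. The constant depends on $G$ only through $C$ and the bounds on its derivatives. Fourier inversion gives a smooth density.

Suppose next that $C$ avoids these hyperplanes for $j\ge2$. Only $j=1$ contributes to the last sum. By the first case, this term decreases rapidly in $(\tau,\omega')$, where $\omega'=(\omega_2,\dots,\omega_n)$, and it does not depend on $\omega_1$. After $N$ iterations, $\hat u[G]$ is $O(|\Lambda|^{-N/2})$ plus a finite sum of terms
$$
\omega_1^j(\omega_1^2+\zeta^2)^{-k}\phi(\tau,\omega'),\qquad 0\le j<k,
$$
where $\zeta^2=1+|\omega'|^2-i\tau$, $\operatorname{Re}\zeta\ge1$, and $\phi$ decreases rapidly in $L^1(S^n)$.

The inverse transform of $\omega_1^j(\omega_1^2+\zeta^2)^{-k}$ in $\omega_1$ is continuous. By the residue theorem, on each half-line it is $e^{-\zeta|\eta|}$ times a polynomial in $\eta$, $\zeta$ and $1/\zeta$. Each displayed term therefore has a continuous inverse transform which is smooth up to $\eta=0$ from both sides. The remainder has as many continuous derivatives as we wish when $N$ is large.

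This proves the $L^1$-valued statement. It holds at each fixed $t$ because expectations of regular functions are continuous in $t$. Fubini's theorem and Sobolev embedding on each side of the hyperplane give the statement for almost all locations.

For positivity, restrict to the event that exactly $n$ individuals are alive at time $T/2$, all born after time zero, and that no birth or death occurs in $(T/2,T]$. Since $\alpha,\mu>0$, the sizes at time $T/2$ are described by a non-zero measure for almost all locations. They then follow a killed diffusion on $(0,\infty)^n$ with smooth, locally elliptic coefficients. Its transition density is continuous, and strictly positive by the strong maximum principle. By Fatou's lemma, the resulting lower bound for $p$ is positive and lower semicontinuous, hence locally bounded away from zero. ∎

### A.2 Proof of Proposition 3.2

If $G$ depends on $s$, expand it by Taylor's formula at $m_0$ and use $u[\varphi(s)G]=\varphi(s)u[G]$. This gives
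$$
J_k[G]=\sum_{j=0}^k\binom kjJ_{k-j}\big[\partial_s^jG|_{s=m_0}\big],\qquad J_0=0. \tag{A.2}
$$

Now let $G=G(y,\xi)$. Dynkin's formula for $\sum_{(y,s)\in\xi}\varphi(t,s)G(y,\xi-(y,s))$ gives, in the sense of distributions,
$$
\partial_tu[G]=\partial_s^2\big(a\,u[G]\big)-\partial_su[BG]+u[(\mathcal L+V-D)G]+\alpha\pi[G]\,\delta_{m_0}. \tag{A.3}
$$
Here $B$ and $D$ are evaluated at $((y,s),\xi)$, and
$$
VG=\sum_{z\in\xi}\big\{h(m,s,|x-y|)\partial_zG+\kappa(m,s,|x-y|)\big(G(y,\xi-z)-G(y,\xi)\big)\big\}.
$$
By the condition on $\kappa$, the value and first derivative of $V$ at $s=m_0$ are $V_0$ and $V_1$.

The Dirac masses in (A.3) cancel, so $J_1[G]=-\alpha\pi[G]$. Put $w_k=-J_k/\alpha$, regarded as a function of time. Taking the jump of the $k$th derivative of (A.3) and using (A.2), we obtain
$$
\begin{aligned}
\partial_tw_k[G]-w_k[\mathcal LG]={}&\sum_j\binom{k+2}ja_jw_{k+2-j}[G]-\sum_j\binom{k+1}jw_{k+1-j}[B_jG]\\
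&+\sum_{j<k}\binom kjw_{k-j}[(V_j-D_j)G],\qquad k=0,1,2.
\end{aligned} \tag{A.4}
$$
For $k=0$ the left side is zero, whence $w_2[G]=\pi[HG]$. For $k=1$ it is $\partial_t\pi[G]-\pi[\mathcal LG]=0$, whence $w_3[G]=\pi[A_3G]$. For $k=2$ it is
$$
\partial_t\pi[HG]-\pi[H\mathcal LG]=\pi\big[[\mathcal L,H]G\big],
$$
whence $w_4[G]=\pi[A_4G]$. ∎

### A.3 Proof of Proposition 3.3

We need two lemmas. Write $\tau_x\gamma=\gamma(\cdot-x)$, and identify functions which agree almost everywhere.

**Lemma A.1.** *Let $E_1,\dots,E_n$ be finite-dimensional spaces of bounded functions vanishing outside $W_R$.*

*(i) For almost all $(x_1,\dots,x_n)$, the sum $\tau_{x_1}E_1+\dots+\tau_{x_n}E_n$ is direct.*

*(ii) Let $\gamma_1,\gamma_2$ be non-zero bounded functions vanishing outside $W_R$. Then $(\tau_{x_1}\gamma_1)(\tau_{x_2}\gamma_2)\notin\tau_{x_1}E_1+\tau_{x_2}E_2$ for a set of $(x_1,x_2)\in W_R^2$ of positive measure.*

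*Proof.* For $\gamma\ne0$, let $[l(\gamma),r(\gamma)]$ be the smallest interval containing the first coordinates of its essential support. Functions with distinct values of $l$ are linearly independent, and the same is true for $r$. Hence $l$ and $r$ take finitely many values on each $E_j\setminus\{0\}$, and $r-l\ge c$ on these sets for some $c>0$.

For almost all $(x_j)$, no endpoint belonging to one translated space coincides with an endpoint belonging to another. The outermost ends in a sum then cannot cancel. Thus a sum with a non-zero term is non-zero, and its interval has length at least $c$. This proves (i).

Let $C_1$ be the part of $\{\gamma_1\ne0\}$ with first coordinate above $r(\gamma_1)-c/2$. Let $C_2$ be the part of $\{\gamma_2\ne0\}$ with first coordinate below $l(\gamma_2)+c/2$. Both have positive measure. The volume of $(x_1+C_1)\cap(x_2+C_2)$ is continuous in $x_2-x_1$, and is therefore positive on a non-empty open subset of $W_{2R}$. For such differences the product is non-zero and its interval has length less than $c$. This proves (ii). ∎

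Put $\ell=\log p$, and write $\partial_1,\partial_2$ for derivatives in $m_1,m_2$ when applied to functions of $z_1,z_2$. Define
$$
\varrho(s)=\ell(z_1,z_2,(y,s))-\ell(z_1,z_2).
$$

**Lemma A.2.** *Assume (S). There is no open interval $I\subset(0,\infty)\setminus\{m_0\}$ such that, for almost all $(x_1,x_2,y)\in W_{2R}^3$, both of the following hold on $(m_1,m_2)\in I^2$:*

*(a) $\partial_1\partial_2\varrho(s)=0$ for $s\ne m_0$;*

*(b) the jumps at $m_0$ of all $s$-derivatives of $\varrho$ are independent of $(m_1,m_2)$.*

*Proof.* Suppose that there is such an interval. Let $\varrho^\pm$ be the one-sided Taylor series of $\varrho$, as formal series in $\varepsilon=s-m_0$. Apply (3.5) with $k\le3$ to functions $G$ supported on $|\xi_W|=2$, and integrate the term $V_0G$ by parts. For almost all locations this gives
$$
e^{\varrho^+}-e^{\varrho^-}=-\alpha\varepsilon\Big(1+\frac H2\varepsilon+\frac P6\varepsilon^2+O(\varepsilon^3)\Big),
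$$
where, with $h_j=h(m_j,m_0,|x_j-y|)$,
$$
P=H(H-a_1)+2B_1-3a_2+D_0+\sum_{j=1}^2\big(\partial_jh_j+h_j\,\partial_j\ell(z_1,z_2)\big).
$$

The left side equals $e^{\varrho^-}(e^{\varrho^+-\varrho^-}-1)$. Divide by $-\alpha\varepsilon$ and take the formal logarithm. By (a) and (b), the result is annihilated by $\partial_1\partial_2$. Its coefficient of $\varepsilon^2$ is $P/6-H^2/8$. Since $H$, $B_1$ and $D_0$ have degree at most one, it follows that
$$
\tfrac12g_y'(z_1)g_y'(z_2)+\partial_1\partial_2\big(h_1\partial_1\ell(z_1,z_2)+h_2\partial_2\ell(z_1,z_2)\big)=0 .
$$

Fix $m_1,m_2\in I\cap O$, take $x_1,x_2\in W_R$, and regard this as an identity between functions of $y$. All terms vanish outside $W_{2R}$. Since $\ell(z_1,z_2)$ does not depend on $y$, the second term belongs to $\tau_{x_1}E_1+\tau_{x_2}E_2$, where $E_j$ is spanned by $h(m_j,m_0,|\cdot|)$ and its $m_j$-derivative. This contradicts Lemma A.1(ii). ∎

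*Proof of Proposition 3.3.* We remove the three parts of $Q$ in turn.

**Step 1: a reduction.** Denote by $(v,c,k)$ the operator
$$
F\mapsto\sum_zv(z)\partial_zF+c(\xi)F+\sum_zk(z,\xi-z)F(\xi-z).
$$
Call it *null* if its value at every $F\in\mathcal F$ has expectation zero at time $T$. For bounded $\chi$ supported in $W_{3R}$, put $g_\chi=\int\chi(y)g_y\,dy$.

Let $N=(v,c,k)$ be null, with regular coefficients. Suppose that $k(z,\xi+(y,s))-k(z,\xi)$ and its $s$-derivative vanish at $s=m_0$. We claim that $(0,c^*,kg_\chi)$ is null, where
$$
c^*=\int\chi(y)\Big(2c_1-v_1H-3v_2-\sum_zv(z)g_y'(z)\Big)dy . \tag{A.5}
$$
Here $v_j=\partial_s^jv(y,m_0)$ and $c_1=\partial_sc(\xi+(y,s))|_{s=m_0}$.

To see this, apply $N$ to $F=\sum_{(y,s)\in\xi}\varphi(s)G(y,\xi-(y,s))$, with $G\in\mathcal G$ and $\varphi\in C_c^\infty((0,\infty))$. We obtain
$$
u_T[N^{y,s}G]=\partial_su_T[v(y,s)G],
$$
where $N^{y,s}$ is $N$ with $(y,s)$ added to the configuration in $c$ and $k$. Let $N_0=N^{y,m_0}$. By (A.2) and (3.5), the jump of order zero gives $\pi[v_0G]=0$, so $v_0=0$ almost everywhere on $W_{3R}$. The jumps of orders one and two then give
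$$
\pi[N_0G]=2\pi[v_1G],\qquad \pi[HN_0G]+2\pi[c_1G]=3\pi[v_1HG]+3\pi[v_2G].
$$
Subtract the first identity, applied to $HG$, from the second, and use
$$
HN_0G-N_0(HG)=-\sum_zv(z)g_y'(z)\,G+\sum_zk(z,\xi-z)g_y(z)\,G(y,\xi-z).
$$
Taking $G(y,\xi)=\chi(y)F(\xi)$, with $F\in\mathcal F$ arbitrary, proves the claim.

**Step 2: $e=0$.** Integrate $Q$ against a bounded function $\psi(y)$ supported in $W_R$. This gives a null operator with $k=g_\psi e$ and with $c$ of degree at most two.

Step 1 can be applied repeatedly. After one application, $v=0$ and $c$ has degree at most one. By (A.5), the next application makes $c$ constant, and the third makes it zero. We use $\chi=\psi$ in these three applications and arbitrary $\chi$ in later ones. It follows that, for $F\in\mathcal F$, the finite signed measure
$$
\nu=\mathbb E\sum_{z\in\Phi_T}g_\psi(z)^4\,e(z,\Phi_T-z)\,F(\Phi_T-z)\,\delta_z
$$
annihilates every polynomial in the bounded functions $g_\chi$.

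The measure $\nu$ is concentrated on $Z=\{(x,m):x\in W_{2R},\ g(m,\cdot)\ne0\}$. For $z\in Z$, the function $y\mapsto g_y(z)$ vanishes outside $W_{3R}$. It determines $x$, because a non-zero compactly supported function has at most one centre of symmetry. By (S) it then determines $m$. Hence countably many $g_\chi$ separate the points of $Z$. A countable separating family of Borel functions on a standard Borel space generates its Borel $\sigma$-field. The functional monotone class theorem therefore gives $\nu=0$.

If $g(m,\cdot)\ne0$, we can choose $\psi$ such that the continuous function $g_\psi$ is non-zero near $(0,m)$. Take $F$ supported on $|\xi_W|=0$, and then on $|\xi_W|=1$. Since $p>0$, both the individual part and the pair part of $e$ vanish at this $m$. At most one $m$ has been excluded, so $e=0$ by continuity.

**Step 3: $v=0$.** Write $v_y(z)=v(m,|x-y|)$. Test $Q$ on functions supported on $|\xi_W|=n$ and integrate by parts. For almost all $y\in W_{3R}$, almost all locations, and all sizes different from $m_0$,
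$$
\sum_{j=1}^nv_y(z_j)\,\partial_j\ell(z_1,\dots,z_n)=c_y(z_1,\dots,z_n)-\sum_{j=1}^n\partial_jv_y(z_j). \tag{A.6}
$$
The right side has degree at most two and is smooth across $m_0$.

Suppose that $v$ does not vanish almost everywhere. Then $v(m,\cdot)\ne0$ for all $m$ in an open interval $I$ not containing $m_0$. Take $m_1,m_2\in I$, $z_3=(x_3,s)$ and $x_1,x_2,x_3\in W_{2R}$, so that the functions $y\mapsto v_y(z_j)$ vanish outside $W_{3R}$. Put
$$
U=\sum_{C\subseteq\{1,2,3\}}(-1)^{3-|C|}\,\ell\big((z_j)_{j\in C}\big).
$$
This alternating sum annihilates functions of degree at most two, so (A.6) gives $\sum_{j=1}^3v_y(z_j)\partial_jU=0$. Since $U$ does not depend on $y$, Lemma A.1(i) shows that $\partial_1U=0$ for almost all locations. The exceptional set can be chosen independently of the sizes, by using a countable dense set of sizes and continuity. Differentiating in $m_2$ gives condition (a) of Lemma A.2.

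Next take the jump of $\partial_s^k$ at $s=m_0$ in (A.6) with $n=3$. Writing $[\cdot]$ for this jump,
$$
v_y(z_1)\,\partial_1[\partial_s^k\ell]+v_y(z_2)\,\partial_2[\partial_s^k\ell]+\sum_{j=0}^k\binom kj\partial_s^jv_y(x_3,m_0)\,[\partial_s^{k+1-j}\ell]=0 .
$$
Lemma A.1(i) gives $\partial_1[\partial_s^k\ell]=\partial_2[\partial_s^k\ell]=0$, which is condition (b). This contradicts Lemma A.2.

**Step 4: $c=0$.** We are left with $\pi[c_yG]=0$ for all $G\in\mathcal G$. Since $p>0$, testing on configurations with zero, one and two individuals shows that all coefficients of $c_y$ vanish. ∎

### A.4 Proofs of Theorem 4.1 and Proposition 4.3

Let $\theta$ be admissible and satisfy (S) and (3.1), and fix one of its census laws. For $\dot\theta\in\mathcal V$, we write $\dot B_j,\dot D_j,\dot V_j,\dot a_j,\dot{\mathcal L}$ for the objects formed from $\dot\theta$. Undotted objects belong to $\theta$.

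**Lemma A.3.** *Suppose that $\dot\alpha=0$, $\dot a(m_0)=0$, and that for all $G\in\mathcal G$,*
$$
\pi\big[(\dot B_0-2\dot a_1)G\big]=0, \tag{A.7}
$$
$$
\pi\big[H(\dot B_0-3\dot a_1)G+(2\dot B_1-3\dot a_2+\dot D_0-\dot V_0)G\big]=0, \tag{A.8}
$$
$$
\begin{aligned}
\pi\big[&A_3((\dot B_0-4\dot a_1)G)+H(3\dot B_1-6\dot a_2+\dot D_0-\dot V_0)G\\
&+(3\dot B_2-4\dot a_3+2\dot D_1-2\dot V_1)G+[\dot{\mathcal L},H]G\big]=0 .
\end{aligned} \tag{A.9}
$$
*Then $\dot\theta=0$.*

*Proof.* We apply Proposition 3.3 to each equation. Equation (A.7) gives $\dot B_0=2\dot a_1$. Equation (A.8) then gives
$$
\dot V_0=0,\qquad 2\dot B_1=\dot a_1H+3\dot a_2-\dot D_0 . \tag{A.10}
$$
The first term in (A.9) is now $-2\dot a_1A_3G$. By (3.3), the operator in (A.9) has the form (3.6), with $e=-\dot D$ and
$$
v(m,r)=2\dot a_1h(m,m_0,r)-2\partial_2\dot h(m,m_0,r)+2\dot a(m)g'(m,r). \tag{A.11}
$$
Hence $\dot\mu=\dot\kappa=0$, $v=0$ and $c_y=0$.

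By (A.10), up to terms of degree at most one,
$$
c_y=-2\dot a_1H^2+\tfrac32\dot a_1H^2+\sum_z\dot B(z,\xi-z)g_y'(z).
$$
Its pair coefficient vanishes. With $r=|x_1-x_2|$, this says that
$$
\dot a_1\,g_y(z_1)g_y(z_2)=\dot h(m_1,m_2,r)\,g_y'(z_1)+\dot h(m_2,m_1,r)\,g_y'(z_2).
$$
Regard both sides as functions of $y$, for $x_1,x_2\in W_R$. Choosing sizes with $g(m_j,\cdot)\ne0$, Lemma A.1(ii) gives $\dot a_1=0$. Lemma A.1(i) then gives $\dot h(m_1,\cdot,\cdot)=0$ for $m_1\in O$. Since $O$ is dense, $\dot h=0$.

Now (A.11) reduces to $\dot a\,g'=0$, so $\dot a=0$, and (A.10) gives $\dot B_1=0$. What remains of $c_y$ is
$$
3\dot f''(m_0)+\sum_z\dot f(m)g_y'(z).
$$
Thus $\dot f\,g'=0$, and $\dot f=0$. ∎

For $\tilde\theta\in\mathcal V_1$, let $\Psi(\tilde\theta)$ be the family of numbers $\tilde\alpha\,\pi[A_k^{\tilde\theta}G]$, with $1\le k\le4$ and $G\in\mathcal G$. Here $\pi$ still refers to the fixed census law of $\theta$.

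**Lemma A.4.** *If $\Psi(\tilde\theta)=\Psi(\theta)$, then $\tilde\theta=\theta$. If $\dot a(m_0)=0$ and the derivative of $\Psi$ at $\theta$ in the direction $\dot\theta$ vanishes, then $\dot\theta=0$.*

*Proof.* For the first statement, put $\dot\theta=\tilde\theta-\theta$. The case $k=1$ gives $\dot\alpha=0$. The case $k=2$ gives (A.7), and hence $\tilde H=H$. With $H$ common to both parameters, $k=3$ gives (A.8). It also allows us to replace $A_3^{\tilde\theta}$ by $A_3$ in the first term of $\pi[A_4^{\tilde\theta}G]$, because $(\tilde B_0-4\tilde a_1)G\in\mathcal G$. The case $k=4$ then gives (A.9), and Lemma A.3 applies.

For the second statement, differentiate (3.4). The cases $k=1,2$ give $\dot\alpha=0$ and (A.7), so the derivative of $H$ vanishes. The case $k=3$ is then (A.8), and says that the derivative of $\pi[A_3\,\cdot\,]$ vanishes on $\mathcal G$. The remaining terms for $k=4$ form (A.9), and Lemma A.3 applies again. ∎

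*Proof of Theorem 4.1.* Rescale both parameters so that (3.1) holds. For $G\in\mathcal G$, both sides of (3.5) are computed from the common census law. Proposition 3.2, applied to each model, gives $\Psi(\tilde\theta)=\Psi(\theta)$. By Lemma A.4 the rescaled parameters agree. ∎

*Proof of Proposition 4.3.* Denote the modified coefficients by $\tilde f,\tilde\mu$. They are admissible, since $\rho$ is smooth and positive on $(m_0,\infty)$. Individuals evolve independently, so immigration from time $-\infty$ produces a stationary Poisson process. Its size intensity $\tilde\rho$ satisfies $\int\tilde\rho\chi=\alpha w(m_0)$ for $\chi\in C_c^\infty((0,\infty))$. Here $w=\int_0^\infty\tilde P_t\chi\,dt$, and $\tilde P_t$ is the modified killed semigroup of one individual.

The function $w$ is bounded and smooth, and solves $aw''+\tilde fw'-\tilde\mu w=-\chi$. Equivalently,
$$
aw''+fw'-\mu w=-\chi-(\varphi w)'/\rho .
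$$
Dynkin's formula for the original killed CIR-process gives $\alpha w(m_0)=\int\rho\chi+\int(\varphi w)'=\int\rho\chi$. Hence $\tilde\rho=\rho$. ∎

### A.5 Proofs of Theorems 5.1 and 5.2

The locations are absolutely continuous. By dominated convergence, $\pi[A_k^\theta G]$ and $\mathbb E\,\mathcal L_\theta F$ are therefore continuous in the test function. An identity for all $G_l$, or all $F_l$, thus extends to $\mathcal G$, or $\mathcal F$.

*Proof of Theorem 5.1.* Fix $G\in\mathcal G$ and $k\le4$. Proposition 3.1 and one-sided Taylor expansions give $\mathbb E\hat J_k[G]=J_k[G]+O(b^{q+1-k})$. Moreover, $\hat J_k[G]$ is a mean of $n$ independent variables bounded by $Cb^{-k-1}$. Hence
$$
\hat J_k[G]-J_k[G]=O_P(r_n),\qquad r_n=n^{-1/2+5/(2q+4)}.
$$
Since $nb^{10}$ is a positive power of $n$, Hoeffding's inequality also gives almost sure convergence.

The function $\int A_k^\theta G(y,\xi)\,dy$ is continuous in $\theta\in\Theta$, and bounded uniformly in $\theta$ by a polynomial in $\|\xi\|$. A family which is continuous in a compact metric parameter and has an integrable envelope satisfies the uniform strong law [14, Example 19.8]. Thus $M_n$ converges almost surely, uniformly on $\Theta$, to the continuous function
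$$
M(\theta)=\sum_{l=1}^L2^{-l}\min\Big\{1,\max_k|\Psi_{k,l}(\theta)-\Psi_{k,l}(\theta_0)|\Big\},\qquad \Psi_{k,l}(\theta)=\alpha\pi[A_k^\theta G_l].
$$
For $L=\infty$, Lemma A.4 shows that $\theta_0$ is its only zero. Compactness gives (i).

In (ii), each $\Psi_{k,l}(\theta)-\Psi_{k,l}(\theta_0)$ is a polynomial in the coordinates of $\theta$. By Hilbert's basis theorem, finitely many of these polynomials already have $\theta_0$ as their only common zero. By Lemma A.4, finitely many also have an injective joint derivative at $\theta_0$. For large $L$, compactness therefore gives $M(\theta)\ge c|\theta-\theta_0|$ on $\Theta$, with $c>0$. The coefficients of the empirical polynomials are sample means with finite variance, so $\sup_\Theta|M_n-M|=O_P(r_n)$. Finally,
$$
c|\hat\theta_n-\theta_0|\le M(\hat\theta_n)\le2\sup_\Theta|M_n-M|,
$$
which proves (ii). ∎

*Proof of Theorem 5.2.* Suppose that $\dot\theta\in\mathcal V$ satisfies $\dot a(m_0)=0$ and $\mathbb E\,\dot{\mathcal L}F=0$ for all $F\in\mathcal F$. As in the derivation of (A.3), for $G\in\mathcal G$ we have
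$$
0=\partial_s^2\big(\dot a\,u[G]\big)-\partial_su[\dot BG]+u[(\dot{\mathcal L}+\dot V-\dot D)G]+\dot\alpha\,\pi[G]\,\delta_{m_0}.
$$
Since $\dot a(m_0)=0$, the last term is the only Dirac mass, so $\dot\alpha=0$.

Take jumps of orders zero, one and two as in (A.4), and use (3.5). The functions $\int G\,dy$ and $\int HG\,dy$ belong to $\mathcal F$. Therefore $\pi[\dot{\mathcal L}G]=0$ and $\pi[H\dot{\mathcal L}G]=-\pi\big[[\dot{\mathcal L},H]G\big]$. The three resulting equations are (A.7)–(A.9), and Lemma A.3 gives $\dot\theta=0$.

The kernels of the matrices $X$ thus decrease to $\{0\}$ as $L$ increases. They are subspaces of $\mathbb R^N$, so they equal $\{0\}$ for large $L$. Stationarity gives $X_0+X\beta^0=0$, and almost surely for large $n$,
$$
\hat\beta_n-\beta^0=-(\hat X^T\hat X)^{-1}\hat X^T(\hat X_0+\hat X\beta^0).
$$
The last factor is a mean of independent, identically distributed centred vectors with covariance $\Sigma$. The strong law, the central limit theorem and Slutsky's lemma complete the proof. ∎
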